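# The Price of a Global Certificate in Robust Rotation Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

A certificate for maximum-consensus rotation averaging is a bracket: rotations that explain some number of measurements, and a proven cap on what any rotations explain. Subdivision is known to close this bracket eventually, for all but finitely many tolerances. We determine how narrow it can be made efficiently. We fix the tolerance and draw independent errors from a fixed isotropic law whose $C^1$ density is non-increasing in the angle and has negative slope at the tolerance. Langevin inliers with any fraction below one of uniform outliers are an example.

On **every** graph with $N$ nodes, $M$ edges and mean degree $\Delta\ge2$, semidefinite programming gives a global bracket of expected width $O(M\Delta^{-2/5})$. The exponent is sharp. On Erdős–Rényi graphs with $\Delta$ between a large constant and $N^{1/100}$, with high probability, every branch and bound over at most $\exp(N/\Delta^2)$ product regions overestimates the optimum by $\Omega(M\Delta^{-2/5})$. This holds even if each region is bounded by a sum-of-squares proof of degree $N/\Delta^{35}$. For large constant $\Delta$, a random CSP hypothesis extends the barrier to all polynomial-time algorithms.

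## 1 Introduction

Rotation averaging recovers orientations $R_1,\dots,R_N\in\mathrm{SO}(3)$ from measured relative rotations, many of which may be wrong. Maximum consensus asks for the orientations that explain the most measurements within a tolerance $\varepsilon$. Worst-case hardness leaves open the possibility that matters in practice: that typical instances have short proofs of optimality.

The paper *Globally Optimal Robust Rotation Averaging* (Anonymous, 2026), henceforth GORRA, brackets the optimum between two integers. It proves that refining a cell decomposition closes the bracket for all but finitely many tolerances, but gives no polynomial bound on the search. Its closures on 100-node sparse graphs concern a heuristically retained region. On 21 of those 40 instances, the certified count is below the count of the ground truth (its Appendix B.2). This leaves the central question unanswered: **on ordinary noisy data, how tight can an efficient global certificate be?**

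We answer it up to a constant factor, for the independent noise model of Section 3.1. There are two contributions.

1. **A polynomial-time global bracket on every graph** (Theorem 5). Its expected width is $O(M\Delta^{-2/5})$ at any fixed outlier rate below one. It needs no expansion, initial guess or retained region.
2. **A matching lower bound on sparse random graphs of large mean degree** (Theorem 8). It is unconditional and covers branch and bound combined with sum-of-squares bounds. At large constant $\Delta$, closing the bracket requires $e^{\Omega(N)}$ regions or proofs of degree $\Omega(N)$. Under a random CSP hypothesis, no polynomial-time method improves on the order of the width (Corollary 10).

Three scales appear, and they are polynomially separated in $\Delta$:

| Quantity, as a fraction of $M$ | Size |
|---|---|
| Optimum minus the count of the truth | $O((\log\Delta/\Delta)^{2/3})$ |
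| Optimum minus the count of our estimate, in expectation | $O(\Delta^{-9/20})$ |
| Best cap minus the optimum, in the setting of Theorem 8 | $\Theta(\Delta^{-2/5})$ |

Thus the width of the bracket comes almost entirely from its upper end. The hard instances need no adversary, and the difficulty persists in a small neighbourhood of the truth.

## 2 Related work

**Consensus maximisation.** The hardness results of Chin et al. (2018) and Antonante et al. (2022) concern worst-case data. Yang & Carlone (2022) therefore ask for polynomial-time algorithms that certify optimality on common instances. They express maximum consensus and other robust costs as polynomial programs, and observe exact relaxations for truncated least squares. Theorem 8 shows that, for the consensus count on sparse random graphs of large constant degree, every sublinear order of the moment hierarchy is inexact. The exponent $2/3$ in the table reflects the cube-root asymptotics of Kim & Pollard (1990).

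**Certifiable estimation.** Tightness theorems for synchronization treat least squares (Bandeira et al., 2017; Rosen et al., 2019) or unsquared deviations (Wang & Singer, 2013). Our relaxation is the basic semidefinite program (SDP) applied to GORRA's inflated cell tables. It is closely related to the non-unique games relaxation of Bandeira, Chen, Lederman & Singer (2020), whose exactness over finite groups is studied by Cifuentes & Li (2026). Certified near-optimality is known for constraint satisfaction problems (CSPs) on expanding graphs and hypergraphs (Barak et al., 2011; Anderson et al., 2026). Our use of Grothendieck's inequality follows Guédon & Vershynin (2016). The new ingredient is a decomposition of the inlier indicator that gives the sharp exponent.

**Lower bounds from pairwise independence.** Pairwise independent local laws fool strong relaxations of sparse CSPs (Benabbas et al., 2012; Barak et al., 2015; Kothari et al., 2017). Lemma 7 is a version of this known principle. We prove it in the form we need, following the simplified approach of Chan, Ng & Peng (2024). Treating one side of a graph as constraints on the other goes back at least to Feige (2002), and we use the sine transform of Krivine (1979). Bandeira, Kunisky & Wein (2020) give evidence for a certification gap in spin glasses. What is new here is that ordinary rotation noise produces suitable pairwise independent laws (Lemma 6).

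## 3 Maximum Consensus, Bracketed in Polynomial Time

### 3.1 Problem: what counts as a certificate?

Let $G$ be a simple graph with $N$ nodes, $M$ edges and mean degree $\Delta=2M/N$. Each edge $e=(i,j)$ has a measurement $\tilde R_{ij}$. Write $d$ for the angular metric, $|g|=d(g,I)$, and $\mu$ for Haar probability measure. The objective is
$$C_\varepsilon(\boldsymbol R)=\sum_{(i,j)}\mathbf 1\big[d(\tilde R_{ij},R_jR_i^\top)\le\varepsilon\big],\qquad C^*=\max_{\boldsymbol R}C_\varepsilon(\boldsymbol R).$$

**Noise model.** Fix $\varepsilon\in(0,\pi/2)$. Fix a non-increasing $C^1$ function $F:[0,\pi]\to[0,\infty)$ with $F'(\varepsilon)<0$, such that $f(g)=F(|g|)$ is a probability density with respect to $\mu$. For an arbitrary fixed truth $\boldsymbol R^*$ with $R_1^*=I$, the errors
$$Z_e=R_j^{*\top}\tilde R_{ij}R_i^*$$
are independent with density $f$. Examples are $f=(1-p)+pf_{\rm in}$ for any $p\in(0,1]$, where $f_{\rm in}$ is a Langevin density.

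The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants that depend only on $F$ and $\varepsilon$.

A *box* is a product $\prod_i\mathcal U_i$ of arbitrary subsets of $\mathrm{SO}(3)$. A real function of $\boldsymbol R$ is *$D$-local* if it depends on at most $D$ of the rotations. It need not be polynomial or continuous.

**Definition 1 (Certificate).** A *$(K,D)$-certificate with integer cap $U$* consists of at most $K$ boxes covering $\{\boldsymbol R:R_1=I\}$ and, for each box, an identity valid on that box,
$$b-C_\varepsilon(\boldsymbol R)=\sum_tP_t(\boldsymbol R)^2. \tag{1}$$
Here $b<U+1$ is real, the sum is finite, and each $P_t$ is a finite sum of $D$-local functions.

Such a certificate proves $C^*\le U$. A non-negative local function is the square of a local function, so the definition covers the following methods.

- **GORRA with all root cells kept** has $D=2$. The slack in its node bound is a sum of non-negative functions of one or two nodes. Each leaf, discarded or open subtree, and pruned cell contributes one box.
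- **Pairwise message-passing duals and the basic SDP** have $K=1$ and $D=2$, at any cell resolution.
- **The order-$k$ moment relaxation** in rotations and per-edge inlier variables has $K=1$ and $D\le2k+2$. To see this, substitute the true indicator for each inlier variable in its sum-of-squares dual.

### 3.2 Where the optimum lies

Put $Q_i=R_i^{*\top}R_i$ and $g_e=Q_jQ_i^{-1}$. The residual of $e$ is then $d(Z_e,g_e)$. Define
$$h(g)=\Pr[d(Z_e,g)\le\varepsilon],\qquad h_0=h(I),\qquad L(\boldsymbol R)=\sum_e\big(h_0-h(g_e)\big).$$
Appendix A contains the proofs of all statements.

**Lemma 2 (Two distances, and quadratic loss).** *Let $Z\sim\mu$ and $w=d(x,y)>0$. Put $t=d(Z,x)$ and $t'=d(Z,y)$.*

*(a) Given $t\in(w,\pi-w)$, the distance $t'$ has density $\dfrac{\sin(t'/2)}{4\sin(t/2)\sin(w/2)}$ on $[t-w,t+w]$.*

*(b) If $w\le\varepsilon/2$, then $\mu\{t\le\varepsilon<t'\}\gtrsim w$.*

*(c) For all $g$, $h_0-h(g)\asymp|g|^2$.*

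**Proposition 3 (The count tracks the loss).** *In the noise model, on any graph with $\Delta\ge2$, the following holds with probability at least $1-\Delta^{-N}$. For all $\boldsymbol R$,*
$$\big|C_\varepsilon(\boldsymbol R)-C_\varepsilon(\boldsymbol R^*)+L(\boldsymbol R)\big|\le\tfrac12L(\boldsymbol R)+O\big(M(\log\Delta/\Delta)^{2/3}\big).$$
*In particular, $C^*\le C_\varepsilon(\boldsymbol R^*)+O(M(\log\Delta/\Delta)^{2/3})$.*

This is a union bound over configurations, so it gives nothing that can be checked on an instance.

### 3.3 The solver

**Stage A: the cap.** Cover $\mathrm{SO}(3)$ by $O(\Delta^{6/5})$ cells with centres $R_a$ and radius at most $\Delta^{-2/5}$. As in GORRA, form the optimistic tables
$$u_{ij}(a,b)=\mathbf 1\big[d(\tilde R_{ij},R_bR_a^\top)\le\varepsilon+2\Delta^{-2/5}\big].$$
Over real vectors $v_{ia}$, consider
$$\begin{aligned}
\text{maximise}\quad&\sum_{(i,j)}\sum_{a,b}u_{ij}(a,b)\langle v_{ia},v_{jb}\rangle\\
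\text{subject to}\quad&\textstyle\sum_a\|v_{ia}\|^2=1,\quad\langle v_{ia},v_{ib}\rangle=0\ \ (a\ne b)&&\text{at each node},\\
&\textstyle\langle v_{ia},v_{jb}\rangle\ge0,\quad\sum_{a,b}\langle v_{ia},v_{jb}\rangle\le1&&\text{on each edge}.
\end{aligned}\tag{2}$$
Compute a dual feasible solution within 1 of the optimum. Let $U$ be the floor of its value.

**Stage B: the estimate.** Maximise $\sum_{(i,j)}\langle\tilde R_{ij},Y_jY_i^\top\rangle$ to within 1 over $Y_i\in\mathbb R^{3\times3N}$ with $Y_iY_i^\top=I$. This is the least-squares SDP. Draw independent standard Gaussian vectors $\gamma,\gamma'\in\mathbb R^{3N}$ and return
$$\hat R_i=\operatorname{frame}(Y_i\gamma,Y_i\gamma').$$
Here $\operatorname{frame}(a,b)$ is the rotation with first column $a/\|a\|$ and third column $a\times b/\|a\times b\|$.

The analysis of Stage A rests on the next lemma. It smooths the inlier test more heavily the farther $g$ is from the identity, where the quadratic loss pays for the smoothing.

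**Lemma 4 (Separable majorant).** *Let $Z$ have density $f$ and let $\Delta$ be sufficiently large. There is a function $\Lambda(Z,g)\ge\mathbf 1[d(Z,g)\le\varepsilon+2\Delta^{-2/5}]$ such that*
$$\sup_g\mathbb E\Lambda(Z,g)\le h_0+O(\Delta^{-2/5}).$$
*It has an absolutely convergent expansion*
$$\Lambda(Z,yx^{-1})=\sum_\alpha c_\alpha(Z)\langle\Phi_\alpha(x),\Psi_\alpha(y)\rangle,\qquad\sum_\alpha\big(\mathbb E|c_\alpha(Z)|^2\big)^{1/2}\lesssim\Delta^{1/10},$$
*where $\Phi_\alpha,\Psi_\alpha$ are deterministic maps into the unit ball of a complex Hilbert space.*

**Theorem 5 (Global bracket on every graph).** *The solver runs in randomised polynomial time. On every input it returns a $(1,2)$-certificate with cap $U$, so that $C_\varepsilon(\hat{\boldsymbol R})\le C^*\le U$. In the noise model, on every graph with $\Delta\ge2$,*
$$\mathbb E[U-C^*]\lesssim M\Delta^{-2/5},\qquad\mathbb E[C^*-C_\varepsilon(\hat{\boldsymbol R})]\lesssim M\Delta^{-9/20}.$$
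*Moreover, $U-C^*\lesssim M\Delta^{-2/5}$ with probability at least $1-2e^{-2N}$.*

The solver does not use $F$ or the outlier rate.

## 4 Why the Bracket Stays Open

### 4.1 A constraint hidden at each node

For a small constant $\lambda\in(0,1]$, put
$$r=\lambda\Delta^{-1/5},\qquad\rho=\lambda\Delta^{-2/5},\qquad\text{so that }r^2=\lambda\rho.$$
Implied constants will not depend on $\lambda$. Fix a rotation $\tau$ with $|\tau|=\rho$. Let $X$ be a maximal $2\rho$-separated subset of $\{|x|\le r\}$. Comparing volumes gives $q:=|X|\asymp\Delta^{3/5}$.

Consider a node restricted to $Q_i=x^{-1}$ with $x\in X$. Each neighbour carries a sign, which selects $Q_j=\tau$ for $+1$ and $Q_j=I$ for $-1$. An edge with error $Z$ scores
$$\chi(Z;x,+1)=\mathbf 1[d(Z,\tau x)\le\varepsilon],\qquad\chi(Z;x,-1)=\mathbf 1[d(Z,x)\le\varepsilon].$$
Let $\bar\chi(Z)$ be the average score for a uniform $x$ and an independent uniform sign.

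**Lemma 6 (Gain under pairwise independence).** *There are $c_1,\lambda_1>0$, depending only on $F$ and $\varepsilon$, with the following property. Let $\lambda\le\lambda_1$, let $\Delta$ be large enough in terms of $\lambda$, and let $\Delta/4\le k\le\Delta$. With probability at least $1/2$ over independent errors $Z_1,\dots,Z_k$, there is a law $\nu$ on $X\times\{\pm1\}^k$ whose signs are uniform and pairwise independent, and for which*
$$\mathbb E_{(x,\sigma)\sim\nu}\sum_{e=1}^k\chi(Z_e;x,\sigma_e)\ge\sum_{e=1}^k\bar\chi(Z_e)+c_1\Delta\rho.$$

Informally, each $x$ has about $\Delta\rho$ edges whose score depends on the neighbour's sign. We bias those signs in favour of a random $x$. The bias can be hidden from all pair statistics when there are enough candidates, $(r/\rho)^3\gtrsim\Delta\rho$. Moving by $r$ costs about $\Delta r^2$, so a net gain needs $r^2\lesssim\rho$. These two conditions meet at $\rho\asymp\Delta^{-2/5}$.

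### 4.2 From local laws to a lower bound

Give each node $i$ of a set $A$ a label $x_i\in X$, and each node $j$ of a set $B$ a sign $\sigma_j$.

**Lemma 7 (Gluing).** *Let $H$ be a bipartite graph on $A\cup B$, with neighbourhoods $\partial i$ of size at most $k$ for $i\in A$. Suppose that $H$ has no cycle of length at most 16, and that every set of $s\le n_0$ nodes spans at most $31s/30$ edges. For $i\in A$, let $\nu_i$ be a law on $X\times\{\pm1\}^{\partial i}$ with uniform, pairwise independent signs. Put $\ell=46(k+1)$, and let $2\le D\le n_0/(2\ell^2)$. Then there is a linear functional $\tilde{\mathbb E}$ on functions of the labels with these properties.*

1. *On functions of any two given nodes, it is expectation under a probability law.*
2. *On functions of $(x_i,\sigma_{\partial i})$, it is expectation under $\nu_i$. If $\partial i$ is empty, then each pair $(x_i,\sigma_j)$ has the law $\nu_i\times\mathrm{uniform}$.*
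3. *$\tilde{\mathbb E}P^2\ge0$ whenever $P$ is a sum of $D$-local functions.*

**Theorem 8 (The exponent is sharp).** *There are $c,\Delta_0>0$, depending only on $F$ and $\varepsilon$, with the following property. Let $\Delta_0\le\Delta\le N^{1/100}$. Draw $G$ by including each edge independently with probability $\Delta/N$, and draw measurements from the noise model. With probability $1-o(1)$ as $N\to\infty$, every $(K,D)$-certificate with*
$$K\le\exp(N/\Delta^2),\qquad D\le N/\Delta^{35}$$
*has cap*
$$U\ge C^*+cM\Delta^{-2/5}.$$
*This remains true if the boxes need only cover the configurations with $R_1=I$ and $d(R_i,R_i^*)\le\Delta^{-1/5}$ for all $i$.*

In this theorem the realised mean degree is $(1+o(1))\Delta$. The boxes and polynomials may depend on the data in any way. Together, Theorems 5 and 8 show that, within these limits on $K$ and $D$, branching and higher degree improve on the single SDP (2) by at most a constant factor.

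### 4.3 Could a different algorithm do better?

For $P:\{\pm1\}^k\to[0,1]$, let $v(P)$ be the largest mean of $P$ under a law with uniform, pairwise independent signs. An instance consists of $2n$ ordered tuples of $k$ literals, each on distinct variables among $n$ Boolean variables. Its value is the largest average of $P$ over the tuples that an assignment achieves. A random instance has independent uniform tuples.

We use the random CSP hypothesis of Barak, Kindler & Steurer (2013) in the following form, which allows randomised algorithms. It is unproved.

**Hypothesis 9.** For every fixed $P$ and $\eta>0$, no randomised polynomial-time algorithm both accepts a random instance with probability $1-o(1)$ and rejects each instance of value at least $v(P)-\eta$ with probability $1-o(1)$.

**Corollary 10 (All efficient caps).** *Assume Hypothesis 9, in a model of computation where the noise can be sampled and residuals compared with $\varepsilon$ in polynomial time. There are $c,\Delta_0>0$ such that the following holds for every constant $\Delta\ge\Delta_0$. No polynomial-time algorithm that always outputs $U\ge C^*$ achieves $U\le C^*+cM\Delta^{-2/5}$ with probability $1-o(1)$ on the instances of Theorem 8.*

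## 5 Conclusion

In our noise model, maximum consensus has an efficient global bracket of expected relative width $O(\Delta^{-2/5})$ on every graph. On sparse random graphs of large constant degree, improving that order takes exponentially many boxes or linear sum-of-squares degree. GORRA's bracket therefore closes globally only after exponentially many search nodes on these typical instances.

The results are asymptotic. The constant $\Delta_0$ is very large, and we make no claim about running times at $N=100$. The lower bound does not cover complete graphs, sequential graphs, noise with no mass near the tolerance, or continuous robust losses. Whether the exponent $2/5$ is also sharp on complete graphs remains open.

## A Proofs

Under $\mu$, the distance to a fixed rotation has density $(2/\pi)\sin^2(t/2)$. Hence a ball of radius $s\le\pi$ has mass $\asymp s^3$. Since $f\le F(0)$, we also have the *shell bound*
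$$\Pr[d(Z_e,g)\in J]\lesssim|J|\quad\text{for every rotation }g\text{ and interval }J. \tag{3}$$
In particular, $h$ is Lipschitz. We write $e^v$ for the rotation with angle-axis vector $v$, and $\log$ for its inverse on angles below $\pi$.

### A.1 Proof of Lemma 2 (two distances)

**Idea.** On the 3-sphere, the cosine of the angle between a fixed and a random direction is uniform.

**Step 1 (the conditional density).** Lift to unit quaternions, where distances are halved. Since $t+w<\pi$, the spherical law of cosines gives
$$\cos\tfrac{t'}2=\cos\tfrac t2\cos\tfrac w2+\sin\tfrac t2\sin\tfrac w2\cos\phi.$$
Given $t$, the variable $\cos\phi$ is uniform on $[-1,1]$. Changing variables proves (a).

**Step 2 (mass just outside one ball).** Let $w\le\varepsilon/2$ and $t\in[\varepsilon-w/4,\varepsilon]$. By (a), the conditional probability of $t'\ge t+w/2$ is at least $1/4$. Thus
$$\mu\{\varepsilon-w/4\le t\le\varepsilon,\ t'\ge t+w/2\}\gtrsim w. \tag{4}$$
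On this set $t'>\varepsilon$, which proves (b).

**Step 3 (quadratic loss).** Take $x=I$ and $y=g$. The map $Z\mapsto gZ^{-1}$ preserves $\mu$ and exchanges $t$ with $t'$. Therefore
$$h_0-h(g)=\int\mathbf 1[t\le\varepsilon<t']\,\big(F(t)-F(t')\big)\,d\mu.$$
The integrand is non-negative, is $O(w)$, and vanishes outside a set of mass $O(w)$. This gives the upper bound.

For small $w$, the integrand is $\gtrsim w$ on the set (4), since $F'$ is bounded away from zero near $\varepsilon$. This gives the lower bound near $I$.

For any $g\ne I$, the open set $\{t<\varepsilon<t'\}$ is non-empty. If $w>\varepsilon$, it contains $I$. Otherwise it contains the rotation about the axis of $g$, in the opposite sense, by an angle slightly below $\varepsilon$. The integrand is positive there, so $h(g)<h_0$. Continuity and compactness finish the proof. □

### A.2 Proof of Proposition 3 (the count tracks the loss)

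**Idea.** A configuration with small loss also has small variance relative to the truth.

**Step 1 (one configuration).** Put $\delta=1/\Delta$ and fix a $\delta$-net of $\mathrm{SO}(3)$ with $O(\Delta^3)$ points. For a configuration $\boldsymbol R'$ on the net, with relative displacements $g'_e$ and loss $L'$, let
$$S_\pm=\sum_e\big(\mathbf 1[d(Z_e,g'_e)\le\varepsilon\pm2\delta]-\mathbf 1[|Z_e|\le\varepsilon]\big).$$
By (3), $\mathbb ES_\pm=-L'+O(M\delta)$, and $M\delta=N/2$. A summand is non-zero only if $\big||Z_e|-\varepsilon\big|\le|g'_e|+2\delta$. Lemma 2(c) and Cauchy–Schwarz therefore give
$$\operatorname{Var}S_\pm\lesssim\sqrt{ML'}+N.$$

**Step 2 (all net configurations).** Let $T$ be a large constant times $N\log\Delta$. By Bernstein's inequality and a union bound, with probability at least $1-\Delta^{-N}$ every net configuration satisfies
$$|S_\pm+L'|\le O\big(T^{1/2}(ML')^{1/4}+T\big)\le\tfrac12L'+O\big(T^{2/3}M^{1/3}+T\big).$$
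The second step is Young's inequality. The last term is $O(M(\log\Delta/\Delta)^{2/3})$.

**Step 3 (off the net).** Round $\boldsymbol R$ to $\boldsymbol R'$. Each $g_e$ moves by at most $2\delta$. Hence $S_-\le C_\varepsilon(\boldsymbol R)-C_\varepsilon(\boldsymbol R^*)\le S_+$ and $L'=L(\boldsymbol R)+O(N)$. □

### A.3 Proof of Lemma 4 (separable majorant)

**Idea.** Where $|g|\asymp s$, smooth the threshold over a width of order $s^2$. The failure of rotations of size $s$ to commute has the same order, so ordinary Fourier series suffice at each scale.

**Step 1 (the majorant).** Fix a smooth non-increasing $\zeta:\mathbb R\to[0,1]$ that equals 1 on $(-\infty,1]$ and 0 on $[2,\infty)$. Let $s_*$ be the power of two in $(\Delta^{-1/5}/2,\Delta^{-1/5}]$. For $s\in\{s_*,2s_*,\dots,1/2\}$ define
$$\omega_s(g)=\begin{cases}\zeta(|g|/s)&s=s_*,\\ \zeta(|g|/s)-\zeta(2|g|/s)&s_*<s\le1/4,\\ 1-\zeta(4|g|)&s=1/2.\end{cases}$$
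These functions form a smooth partition of unity. On the support of $\omega_s$, we have $|g|\le2s$ if $s\le1/4$, and $|g|\ge s/2$ if $s>s_*$.

Put $\varepsilon'=\varepsilon+2\Delta^{-2/5}$. For a small constant $\kappa\le1$, set
$$\Lambda=\sum_s\Lambda_s,\qquad\Lambda_s(Z,g)=\omega_s(g)\,\zeta\Big(1+\frac{d(Z,g)-\varepsilon'}{\kappa s^2}\Big).$$
Then $\Lambda\ge\mathbf 1[d(Z,g)\le\varepsilon']$. By (3),
$$\mathbb E\Lambda(Z,g)\le h(g)+O\big(\Delta^{-2/5}+\kappa s_*^2+\kappa|g|^2\big).$$
Fix $\kappa$ so small that Lemma 2(c) absorbs the last term. This proves the bound on the mean.

**Step 2 (Fourier coefficients at one scale).** Let $s\le1/4$. On the cube $[-\pi,\pi]^3$, the function $\varphi_Z(w)=\Lambda_s(Z,e^{sw})$ is supported in $\|w\|\le2$. Write its Fourier series as $\sum_{n\in\mathbb Z^3}c_n(Z)e^{\mathrm in\cdot w}$.

The second factor of $\Lambda_s$ varies only where $d(Z,e^{sw})\in[\varepsilon',\varepsilon'+\kappa s^2]\subset[\varepsilon,3\pi/4]$. The distance is smooth there, and its $w$-derivatives of order $j\ge1$ are $O(s^j)$. By the chain rule, the derivatives of that factor of order $1\le j\le4$ are $O(s^{-j})$. For each $w$, they vanish except with probability $O(s^2)$, by (3). The derivatives of $\omega_s(e^{sw})$ are $O(1)$. Therefore
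$$\mathbb E|\partial^j\varphi_Z(w)|^2\lesssim1+s^{2-2j}\qquad(0\le j\le4).$$
Parseval's identity with $j=0,1,4$ gives
$$\sum_n(1+\|n\|)^2(1+s\|n\|)^6\,\mathbb E|c_n|^2\lesssim1. \tag{5}$$

Define the truncated plane waves
$$k_n(g)=\zeta\big(|g|/(2s)\big)\exp(\mathrm in\cdot\log g/s),$$
which vanish for $|g|\ge4s$. The other periodic copies of $\varphi_Z$ lie in $\|w\|\ge2\pi-2>4$. Hence $\Lambda_s(Z,g)=\sum_nc_n(Z)k_n(g)$ for all $g$.

**Step 3 (a plane wave separates locally).** For $\|u\|\le1$ and $\|v\|\le6$, the rotation $e^{sv}e^{-su}$ has angle at most $7/4<\pi$. Taylor's formula in $s$ gives
$$\log(e^{sv}e^{-su})=s(v-u)+s^2\Theta(s,u,v),$$
where $\Theta$ is smooth, with derivatives bounded uniformly for $s\le1/4$. Thus
$$k_n(e^{sv}e^{-su})=e^{-\mathrm in\cdot u}e^{\mathrm in\cdot v}\mathcal A_u(v),\qquad\mathcal A_u(v)=\zeta\big(\|v-u+s\Theta\|/2\big)e^{\mathrm isn\cdot\Theta}.$$
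The amplitude $\mathcal A_u$ vanishes for $\|v\|\ge5$. Extended by zero, it has Sobolev norm $\|\mathcal A_u\|_{H^2(\mathbb R^3)}\lesssim(1+s\|n\|)^2$.

Evaluation at $v$ is a bounded functional on $H^2(\mathbb R^3)$, with norm independent of $v$. It is therefore an inner product with a vector of bounded norm. Absorbing the two phases, we obtain
$$\mathbf 1[|x|\le s]\,k_n(yx^{-1})=\langle\Phi^0(x),\Psi^0(y)\rangle\quad\text{for all }x,y.$$
Here $\Phi^0$ is supported on $|x|\le s$ and has norm $O((1+s\|n\|)^2)$. The map $\Psi^0$ is supported on $|y|\le5s$ and has norm $O(1)$.

**Step 4 (averaging makes it global).** Let $m=\mu\{|x|\le s\}$. In $L^2(\mu;H^2)$, define
$$\Phi(x)=\big(z\mapsto m^{-1/2}\Phi^0(xz)\big),\qquad\Psi(y)=\big(z\mapsto m^{-1/2}\Psi^0(yz)\big).$$
Since $(yz)(xz)^{-1}=yx^{-1}$, we have $\langle\Phi(x),\Psi(y)\rangle=k_n(yx^{-1})$ for all $x,y$. Since $\mu\{|y|\le5s\}\lesssim m$, the norms are still $O((1+s\|n\|)^2)$ and $O(1)$.

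**Step 5 (summing).** Scale $\Phi$ and $\Psi$ into the unit ball and move the factors into the coefficients. By Cauchy–Schwarz and (5), scale $s$ contributes at most a constant times
$$\sum_n(1+s\|n\|)^2\big(\mathbb E|c_n|^2\big)^{1/2}\lesssim\Big(\sum_{n\in\mathbb Z^3}(1+\|n\|)^{-2}(1+s\|n\|)^{-2}\Big)^{1/2}\lesssim s^{-1/2}.$$

The remaining piece $\Lambda_{1/2}$ has derivatives of each order bounded uniformly in $Z$ and $\Delta$. Its Peter–Weyl coefficients therefore decay faster than any power of the degree. A matrix entry of a unitary representation at $yx^{-1}$ is an inner product of two unit vectors, one depending on $x$ and one on $y$. So this piece contributes $O(1)$.

The total is $O(s_*^{-1/2})=O(\Delta^{1/10})$. □

### A.4 Proof of Theorem 5 (global bracket)

**Idea.** The non-negativity constraints control the mean of the majorant. Grothendieck's inequality controls its fluctuation, one term at a time.

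**Step 1 (the output is a certificate).** Both programs are SDPs of polynomial size in their Gram matrices. Both have fixed trace, so their duals are strictly feasible. The identity is strictly feasible in Stage B. For (2), average the suitably scaled identity with the moment matrix of independent uniform cells. So both can be solved to the stated accuracy in polynomial time.

Assign each rotation to one cell containing it, and let $z_{ia}$ indicate the cell of $R_i$. A dual solution of (2) with value $b$ expresses $b-\sum u_{ij}(a,a')z_{ia}z_{ja'}$ as a positive semidefinite form in $z$ plus non-negative 2-local terms. By the triangle inequality, each table entry dominates the corresponding inlier indicator. This gives (1) with $K=1$ and $D=2$.

Since $U\le M+1$, the remaining claims are trivial for bounded $\Delta$. Assume that $\Delta$ is large.

**Step 2 (a fluctuation bound).** Let $\xi_e$ be independent centred complex variables with $\mathbb E|\xi_e|^2\le\varsigma^2$. We claim that
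$$\mathbb E\sup_{\|p_i\|,\|p'_j\|\le1}\Big|\sum_{e=(i,j)}\xi_e\langle p_i,p'_j\rangle\Big|\lesssim\varsigma\sqrt{NM}. \tag{6}$$
Taking real and imaginary parts reduces to the real case. Grothendieck's inequality bounds the supremum over vectors by twice the supremum over signs $p_i,p'_j\in\{\pm1\}$.

Symmetrise the $\xi_e$ and condition on their magnitudes. Each of the $4^N$ sums is then sub-Gaussian with variance proxy $\sum_e\xi_e^2$. Their expected maximum is $O(\sqrt{N\sum_e\xi_e^2})$, and Jensen's inequality gives (6).

**Step 3 (the cap).** Put $x_{ia}=R_i^{*\top}R_a$. Then $u_{ij}(a,b)\le\Lambda(Z_e,x_{jb}x_{ia}^{-1})$. On each edge, the weights $\langle v_{ia},v_{jb}\rangle$ are non-negative and sum to at most one. Splitting $\Lambda$ into its mean and its fluctuation bounds the objective of (2) by
$$Mh_0+O(M\Delta^{-2/5})+\sum_\alpha\Big|\sum_{e=(i,j)}\big(c_\alpha(Z_e)-\mathbb Ec_\alpha\big)\langle p_{i\alpha},p'_{j\alpha}\rangle\Big|,$$
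where
$$p_{i\alpha}=\sum_av_{ia}\otimes\Phi_\alpha(x_{ia}),\qquad p'_{j\alpha}=\sum_bv_{jb}\otimes\Psi_\alpha(x_{jb}).$$
These vectors have norm at most one, because the $v_{ia}$ at a node are orthogonal with squared norms summing to one. By (6) and Lemma 4, the supremum of the last sum has expectation
$$O\big(\Delta^{1/10}\sqrt{NM}\big)=O(M\Delta^{-2/5}).$$
Also $\mathbb EC^*\ge\mathbb EC_\varepsilon(\boldsymbol R^*)=Mh_0$. This proves the first bound.

Changing one measurement changes the value of (2), and $C_\varepsilon(\boldsymbol R^*)$, by at most one. By the bounded-differences inequality, each deviates from its mean by $\sqrt{NM}$ in the unfavourable direction with probability at most $e^{-2N}$. This proves the high-probability bound.

**Step 4 (least squares).** Conjugation invariance gives $\mathbb EZ_e=\theta I$. The scalar $\theta$ is positive: the trace has Haar mean zero and strictly decreases with the angle, while $F$ is non-increasing and non-constant.

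Put $V_i=R_i^{*\top}Y_i$ and $\delta_e=\|V_i-V_j\|_F$. Compare the computed solution with a feasible one in which all $V_i$ are equal. This gives
$$\frac\theta2\sum_e\delta_e^2\le1+2\sup_{V}\Big|\sum_e\langle Z_e-\theta I,V_jV_i^\top\rangle\Big|,$$
where the supremum is over feasible $V$. Applying (6) to each of the nine entries yields $\mathbb E\sum_e\delta_e^2\lesssim M\Delta^{-1/2}$.

**Step 5 (rounding).** Condition on the data. Put $a_i=V_i\gamma$ and $b_i=V_i\gamma'$, which are independent standard Gaussians in $\mathbb R^3$. The frame map commutes with rotations, so $Q_i=\operatorname{frame}(a_i,b_i)$. The inequality $\big\|u/\|u\|-u'/\|u'\|\big\|\le2\|u-u'\|/\|u\|$ gives
$$d(Q_i,Q_j)\lesssim\frac{\|a_i-a_j\|}{\|a_i\|}+\frac{\|a_i\times b_i-a_j\times b_j\|}{\|a_i\times b_i\|}.$$
Each numerator has $L^p$ norm $O(\delta_e)$ for every fixed $p$. The first denominator is a chi variable with three degrees of freedom. The second is a product of independent chi variables with three and two. Both have finite negative moments of order $19/10$.

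Hölder's inequality with exponents $19$ and $19/18$ now gives
$$\mathbb E\,d(Q_i,Q_j)^2\lesssim\mathbb E\,d(Q_i,Q_j)^{9/5}\lesssim\delta_e^{9/5}.$$
By Lemma 2(c), Step 4 and Jensen's inequality, $\mathbb EL(\hat{\boldsymbol R})\lesssim M\Delta^{-9/20}$. On the event of Proposition 3,
$$C^*-C_\varepsilon(\hat{\boldsymbol R})\le\tfrac32L(\hat{\boldsymbol R})+O\big(M(\log\Delta/\Delta)^{2/3}\big).$$
The complementary event contributes at most $M\Delta^{-N}\le1$ to the expectation. □

### A.5 Proof of Lemma 6 (gain under pairwise independence)

**Idea.** Suitably signed thin shells around different centres are exactly orthogonal, a form of Huygens' principle in three dimensions. Biasing the signs by the shell of a random centre therefore leaves only weak correlations. A second law cancels them exactly.

**Step 1 (orthogonal shells).** Let $\psi$ equal 1 on $[\varepsilon-\rho,\varepsilon]$, equal $-\vartheta$ on $(\varepsilon,\varepsilon+\rho]$, and vanish elsewhere. Choose $\vartheta$ so that $\int\psi(t)\sin(t/2)\,dt=0$. For small $\rho$ we have $\vartheta\in[1/2,1]$.

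For distinct $x,x'\in X$, the centres $\tau x$ and $\tau x'$ are at a distance $w\in[2\rho,2r]$. If $t$ is in the support of $\psi$, then $[t-w,t+w]$ contains that entire support. Lemma 2(a) therefore gives
$$\int\psi(d(Z,\tau x))\,\psi(d(Z,\tau x'))\,d\mu(Z)=0. \tag{7}$$

Put $\beta=F(\varepsilon)/2$, which is positive because $F\ge0$ and $F'(\varepsilon)<0$. For large $\Delta$, we have $f\ge\beta$ on $\{|Z|\le\varepsilon+3r\}$, and this set contains all the shells. Define
$$a_{ex}=\psi(d(Z_e,\tau x))\sqrt{\beta/f(Z_e)}\in[-1,1],$$
with value zero off the shell. Write $a_e=(a_{ex})_{x\in X}$. By (7), the matrix $\mathbb E\,a_ea_e^\top$ is diagonal, with entries $O(\rho)$.

**Step 2 (one error meets few shells).** Suppose that $a_{ex}\ne0$. Then the open $\rho$-ball around $\tau x$ lies in
$$\{y:|y|\le3r,\ |d(Z_e,y)-\varepsilon|\le2\rho\}.$$
In polar coordinates about $Z_e$, this set has radial extent at most $4\rho$, and its directions lie in a cap of radius $O(r)$. Its mass is therefore $O(\rho r^2)$. The balls are disjoint, so $a_e$ has $O(r^2/\rho^2)=O(\Delta^{2/5})$ non-zero entries. With $\bar a_e=q^{-1}\sum_xa_{ex}$, we get
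$$\|a_e\|^2\lesssim\Delta^{2/5},\qquad|\bar a_e|\lesssim\Delta^{-1/5}. \tag{8}$$

**Step 3 (the correlations are weak).** Define the $k\times k$ matrix $\Sigma_{ee'}=q^{-1}\sum_xa_{ex}a_{e'x}$. It has the same operator norm as $q^{-1}\sum_ea_ea_e^\top$.

We use the matrix Chernoff bound (Tropp, 2015, Theorem 5.1.1). If $S$ is a sum of independent positive semidefinite $q\times q$ matrices, each of norm at most $m$, then $\mathbb E\|S\|\le2\|\mathbb ES\|+m\log q$. With Step 1 and (8), this gives
$$\mathbb E\|\Sigma\|\lesssim\frac{\Delta\rho+\Delta^{2/5}\log\Delta}{q}\lesssim\lambda+\Delta^{-1/5}\log\Delta.$$
For small $\lambda_1$ and large $\Delta$, Markov's inequality gives $\|\Sigma\|\le1/16$ with probability at least $3/4$. On this event $\|\bar a\|\le1/4$, since $\bar a\bar a^\top\preceq\Sigma$.

**Step 4 (cancelling them).** Work on that event. Under a first law $\nu^+$, draw $x$ uniformly, and then draw independent signs with means $a_{ex}$. This gives $\mathbb E\sigma_e=\bar a_e$, and $\mathbb E\sigma_e\sigma_{e'}=\Sigma_{ee'}$ for $e\ne e'$.

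Let $T$ be the symmetric matrix indexed by $\{0,\dots,k\}$ with zero diagonal, $T_{0e}=\bar a_e$, and $T_{ee'}=\Sigma_{ee'}$ for $e\ne e'$. Then $\|T\|\le1/4+1/16<1/2$. The operator norm is submultiplicative for entrywise products. Hence the entrywise sine satisfies
$$\|\sin(\pi T/2)\|\le\sinh(\pi/4)<1.$$
So $I-\sin(\pi T/2)$ is a correlation matrix. Let $s_0,\dots,s_k$ be the signs of a centred Gaussian vector with this covariance. Standard Gaussians with correlation $t$ have sign correlation $(2/\pi)\arcsin t$. Thus $\mathbb Es_es_{e'}=-T_{ee'}$ for all distinct indices.

Under a second law $\nu^-$, put $\sigma_e=s_0s_e$ and draw $x$ uniformly and independently. The first and mixed second moments of the signs are opposite to those under $\nu^+$. So under $\nu=(\nu^++\nu^-)/2$, the signs are uniform and pairwise independent.

**Step 5 (the gain survives).** Put $j_{ex}=\chi(Z_e;x,+1)-\chi(Z_e;x,-1)$. The score $\chi(Z_e;x,\sigma)$ is its average over the sign, plus $\sigma j_{ex}/2$. Hence the gain of $\nu$ over $\sum_e\bar\chi(Z_e)$ is
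$$\frac1{4q}\sum_{e,x}(a_{ex}-\bar a_e)j_{ex}.$$
Recall that $d(\tau x,x)=\rho$. If $j_{ex}=1$, then $d(Z_e,\tau x)\in(\varepsilon-\rho,\varepsilon]$. If $j_{ex}=-1$, then $d(Z_e,\tau x)\in(\varepsilon,\varepsilon+\rho]$. In both cases,
$$a_{ex}j_{ex}\ge c_0:=\tfrac12\sqrt{\beta/F(0)}.$$
By (8), $|\bar a_e|\le c_0/2$ for large $\Delta$. The gain is thus at least $(c_0/8)\sum_eJ_e$, where $J_e=q^{-1}\sum_x|j_{ex}|$.

Unconditionally, the $J_e$ are independent and lie in $[0,1]$. Lemma 2(b) and $f\ge\beta$ give $\mathbb EJ_e\gtrsim\rho$. Their sum has mean $\gtrsim\Delta\rho=\lambda\Delta^{3/5}$, and its variance is at most its mean. By Chebyshev's inequality, it exceeds half its mean with probability at least $3/4$. Intersecting this event with that of Step 3 proves the lemma. □

### A.6 Proof of Lemma 7 (gluing)

**Idea.** On sets that contain their own short connections, the product of the local densities defines consistent laws. Two such sets interact only through their intersection, which yields an orthogonal decomposition.

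Let $w_i$ be the density of $\nu_i$ with respect to uniform labels, and put $W_S=\prod_{i\in S\cap A}w_i$. Call a node set $S$ *closed* if it has both of these properties:

- it contains $\partial i$ for every $i\in S\cap A$;
- it contains every path of at most 14 edges whose ends lie in $S$.

Intersections of closed sets are closed.

**Step 1 (small closed supersets).** We show that any non-empty set $S_0$ with $46|S_0|\le n_0$ lies in a closed set of size at most $\ell|S_0|$.

Start with $S=S_0$, and write $\bar S=S\cup\bigcup_{i\in S\cap A}\partial i$. If $\bar S$ is not closed, there is a path of at most 14 edges with distinct ends in $\bar S$ and a non-empty interior outside $\bar S$. Add its nodes to $S$, and repeat.

Each step adds at most 15 nodes. It raises the number of spanned edges minus the number of nodes by at least one. Indeed, an end not already in $S$ brings an edge to $S$, and the interior brings one more edge than it has nodes.

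After $3|S_0|$ steps, $S$ would have at most $46|S_0|$ nodes, and its edges would exceed its nodes by at least $2|S_0|>|S|/30$. This contradicts sparsity. So the process stops earlier, and $|\bar S|\le\ell|S_0|$.

**Step 2 (marginals).** Let $S,T\subseteq Y$ all be closed, with $|Y|\le n_0$. We claim that, under uniform labels,
$$\mathbb E[W_Y\mid\text{labels on }S\cup T]=W_{S\cup T}. \tag{9}$$
The factor $W_{S\cup T}$ depends only on labels in $S\cup T$. Average each other factor $w_i$ over $x_i$. By pairwise independence, the result is 1 plus a combination of monomials in at least three signs.

Expand the product of these averages. A term other than 1 selects at least three edges at each of some nodes of $A\setminus(S\cup T)$. It survives averaging only if each node of $B\setminus(S\cup T)$ meets an even number of selected edges. We show that this is impossible.

Delete $S\cup T$ from the graph formed by the selected edges, and take a component $\mathcal K\subseteq Y$. Suppose it has $a\ge1$ nodes in $A$, $b$ nodes in $B$ and $m$ edges, and that $t$ selected edges join it to $S\cup T$. Then
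$$m+t\ge3a,\qquad m\ge2b.$$

Two distinct selected edges into $S$ must start at distance more than 12 in $\mathcal K$. Otherwise they would form a short cycle, or a path of at most 14 edges that leaves $S$ and returns. If there are at least two such edges, the balls of radius 6 in $\mathcal K$ around their starting nodes are disjoint, and each contains at least four nodes of $A$. So there are at most $\max(1,a/4)$ such edges. The same holds for $T$, and hence $t\le\max(2,a/2)$.

- If $a\ge4$, then $m\ge5a/2$. Thus $a+b\le9m/10$, contradicting sparsity.
- If $a\le3$, then $\mathcal K$ is a tree, by the girth assumption. Either it is a single node and $t\ge3$, or it has two leaves, both in $A$, and $t\ge4$. Both contradict $t\le2$.

This proves (9). Taking $S=T=\emptyset$ shows that $W_Y$ is a probability density.

**Step 3 (the functional).** At each node, choose a basis for functions of its label that includes the constant 1. Their products form a basis for all functions.

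If a basis function $\varphi$ depends only on labels in some closed set $S$ with $|S|\le n_0$, put $\tilde{\mathbb E}\varphi=\mathbb E[\varphi W_S]$. Two choices of $S$ give the same value, by (9) applied to their intersection. Put $\tilde{\mathbb E}\varphi=0$ for the other basis functions, and extend linearly.

On every closed set $S$ of size at most $n_0$, the functional is now expectation under $W_S$. Step 1 gives property 1. The set $\{i\}\cup\partial i$ is closed by the girth assumption, and $\{i,j\}$ is closed when $\partial i$ is empty and $j\in B$. This gives property 2.

**Step 4 (positivity).** Consider only closed sets of size at most $\ell D$. Let $\mathcal V_S$ be the space of functions of the labels in $S$. On it, $\tilde{\mathbb E}[\varphi\varphi']$ is a positive semidefinite form.

Let $\mathcal V_S^0\subseteq\mathcal V_S$ consist of the functions orthogonal to $\mathcal V_{S'}$ for every closed $S'\subsetneq S$. By induction on $|S|$, the space $\mathcal V_S$ is the sum of the $\mathcal V^0_{S'}$ over closed $S'\subseteq S$. By Step 1, any sum of $D$-local functions can therefore be written as $P=\sum_S\varphi_S$ with $\varphi_S\in\mathcal V_S^0$.

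Take $S\ne T$, named so that $S\cap T\subsetneq S$. Their union lies in a closed set of size at most $2\ell^2D\le n_0$. By (9), its labels have density $W_{S\cup T}$. This is a function of the labels in $S$ times a function of those in $T$. So the two sets of labels are conditionally independent given those in $S\cap T$, and
$$\tilde{\mathbb E}[\varphi_S\varphi_T]=\tilde{\mathbb E}\big[\varphi_S\,\tilde{\mathbb E}[\varphi_T\mid S\cap T]\big]=0.$$
Consequently $\tilde{\mathbb E}P^2=\sum_S\tilde{\mathbb E}\varphi_S^2\ge0$. □

### A.7 Proof of Theorem 8 (the exponent is sharp)

**Idea.** The glued functional credits the instance with more inliers than any configuration has. In a cover with too few boxes, some box restricts too few nodes to remove that excess.

Throughout, $\lambda$ is chosen first and $\Delta_0$ afterwards.

**Step 1 (the graph).** Put $n_0=N/\Delta^{32}$. With probability $1-o(1)$, we have $M=(1+o(1))N\Delta/2$, together with three further properties.

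(i) *Every set of $s\le n_0$ nodes spans at most $31s/30$ edges.* The failure probability is at most
$$\sum_{s\le n_0}\Big(\frac{eN}s\Big)^s\Big(\frac{es\Delta}{2N}\Big)^{31s/30}\le\sum_{s\le n_0}\big[4\Delta^{31/30}(s/N)^{1/30}\big]^s.$$
The bracket is at most $4\Delta^{-1/30}\le1/2$ throughout. It is $o(1)$ for $s\le\sqrt N$, since $\Delta\le N^{1/100}$. So the sum is $o(1)$.

(ii) *Only $o(N)$ nodes lie on cycles of length at most 16.* Their expected number is $O(\Delta^{16})$.

(iii) *Every set of at most $N/(10\Delta)$ nodes touches at most $N$ edges.* For one set, this count is binomial with mean at most $N/10$. The total failure probability is at most $2^N(e/10)^N$.

**Step 2 (the functional).** Fix in advance a split of the nodes into halves $A$ and $B$. Let a label $x_i\in X$ at $i\in A$ stand for $Q_i=x_i^{-1}$. Let a sign at $j\in B$ stand for $Q_j=\tau$ or $Q_j=I$, as in Section 4.1. Orient the crossing edges from $A$ to $B$. Reversing an edge inverts its error, which preserves the noise law. Every labelling has $|Q_i|\le r$ and $|g_e|\le2r$.

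Call $i\in A$ *good* if it has between $\Delta/4$ and $\Delta$ neighbours in $B$ and the law of Lemma 6 exists for those edges. These events are independent, and each has probability at least $3/8$. Let $A_0$ consist of the good nodes that lie on no cycle of length at most 16. By (ii), $|A_0|\ge N/7$ with probability $1-o(1)$.

Apply Lemma 7 to the graph $H$ of edges between $A_0$ and $B$. Use the law of Lemma 6 at each node of $A_0$, and the uniform law at the other, isolated, nodes of $A$. For large $\Delta$, the lemma permits $D=\lfloor N/\Delta^{35}\rfloor$. The resulting functional depends only on the graph and on the errors of crossing edges.

**Step 3 (its value).** Let $\chi_e$ be the inlier indicator of $e$, as a function of the labels. By property 2 of Lemma 7,
$$\sum_{e\text{ crossing}}\tilde{\mathbb E}\chi_e\ge\sum_{e\text{ crossing}}\bar\chi(Z_e)+c_1N\Delta\rho/7.$$
Given the graph, the $\bar\chi(Z_e)$ are independent and lie in $[0,1]$. By Lemma 2(c), each has mean at least $h_0-O(r^2)$.

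For the edges inside $A$ or inside $B$, condition also on the crossing errors. By property 1, the variables $\tilde{\mathbb E}\chi_e$ are then independent, lie in $[0,1]$, and have mean at least $h_0-O(r^2)$.

Apply Hoeffding's inequality with deviation $N$ to each of the two sums. With probability $1-o(1)$,
$$\tilde{\mathbb E}\sum_e\chi_e\ge Mh_0-O(Mr^2)-2N+c_1N\Delta\rho/7.$$
Since $r^2=\lambda\rho$ and $M\le N\Delta$, a sufficiently small constant $\lambda$ gives
$$\tilde{\mathbb E}\sum_e\chi_e\ge Mh_0+c_1M\rho/14-2N. \tag{10}$$

**Step 4 (one box restricts few nodes).** Fix any certificate within the stated limits. Set $R_1=I$ and label the other nodes uniformly and independently. Every resulting configuration is within $\Delta^{-1/5}$ of the truth at each node, so it lies in some box. Hence one box has probability at least $1/K$.

Each node at which this box excludes a label multiplies that probability by at most $1-1/q$. There are thus at most $q\log K=O(N\Delta^{-7/5})$ such nodes. Let $J$ consist of them and node 1. For large $\Delta$ and $N$, we have $|J|\le N/(10\Delta)$.

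Fix the rotations on $J$ at values allowed by the box, and let the others follow their labels. Every labelling now gives a point of the box. So (1) becomes an identity between functions of the labels, in which each $P_t$ is still a sum of $D$-local functions. Apply $\tilde{\mathbb E}$. The right side is non-negative by property 3. By (iii), at most $N$ edge indicators have changed, and by property 1 each costs at most one. Hence (10) gives
$$U>b-1\ge Mh_0+\frac{c_1\lambda}{14}M\Delta^{-2/5}-3N-1.$$

**Step 5 (comparison with the optimum).** Proposition 3 and Hoeffding's inequality give, with probability $1-o(1)$,
$$C^*\le Mh_0+N+O\big(M(\log\Delta/\Delta)^{2/3}\big). \tag{11}$$
Both $N=O(M/\Delta)$ and the last term are negligible against $M\Delta^{-2/5}$ once $\Delta_0$ is large. The theorem follows with $c=c_1\lambda/28$. None of the probabilistic events depends on the certificate. □

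### A.8 Proof of Corollary 10 (all efficient caps)

**Idea.** Constraints become the nodes of $A$ and literals become the nodes of $B$. A single payoff function lists every score table that a node can have.

**Step 1 (the payoff).** Fix $\Delta$ and put $N=4n$. Draw $k\sim\mathrm{Bin}(2n,\Delta/N)$ and errors $Z_1,\dots,Z_k$. If $k\le\Delta$, the *type* $\theta$ of this draw consists of $k$ and the table of values $\chi(Z_e;x,\pm1)$. There are finitely many types. Their probabilities converge to limits $\pi_\theta$ as $n\to\infty$. Define
$$P_\theta(\sigma)=\max_{x\in X}\sum_{e\le k}\chi(Z_e;x,\sigma_e),\qquad P=\frac1\Delta\sum_\theta\pi_\theta P_\theta(\sigma^\theta),$$
where the $\sigma^\theta$ are disjoint blocks of signs. Then $P$ takes values in $[0,1]$.

A product of pairwise independent laws on the blocks is pairwise independent. For large $\Delta$, we have $\mathbb E[k\mathbf 1_{k>\Delta}]\le1$ and $\Pr[\Delta/4\le k\le\Delta]\ge3/4$. Lemmas 6 and 2(c) therefore give
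$$\Delta\,v(P)\ge\tfrac\Delta2\big(h_0-O(r^2)\big)-1+c_1\Delta\rho/3. \tag{12}$$

**Step 2 (the reduction).** Given an instance for $P$, let $A$ be its $2n$ tuples and $B$ its $2n$ literals. Take every $R_i^*=I$.

For each $i\in A$, independently draw $k$ and the errors as above. If the type is $\theta$, attach these measurements to the literals in block $\theta$ of tuple $i$. If $k>\Delta$, use fresh uniform distinct neighbours.

One correction is needed. For $k\le\Delta$, a uniform tuple of $k$ distinct literals contains a complementary pair with some probability $O(1/n)$. With exactly that probability, replace the block by a fresh tuple conditioned to contain such a pair.

Finally, draw the edges inside $A$ and inside $B$, and their measurements, afresh. A random input now produces exactly the distribution of Theorem 8. By (11), with probability $1-o(1)$,
$$C^*\le\tfrac12N\Delta h_0+O\big(N\Delta(\log\Delta/\Delta)^{2/3}\big). \tag{13}$$

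**Step 3 (inputs of high value).** Suppose that an assignment has value at least $v(P)-1/\Delta$. Give each literal its sign under that assignment, and give each node of $A$ its best $x$ for its crossing edges.

The nodes of $A$ that use their block contribute independent bounded scores, with total mean at least $2n(\Delta v(P)-1)-o(n)$. There are $(1+o(1))N\Delta/4$ edges inside $A$ or $B$. Given the labels, each is explained independently with probability at least $h_0-O(r^2)$. By (12) and concentration, for small $\lambda$ and large $\Delta$,
$$C^*\ge\tfrac12N\Delta h_0+c_1N\Delta\rho/12 \tag{14}$$
with probability $1-o(1)$.

**Step 4 (the test).** Run the supposed algorithm, and accept if its cap is below the right side of (14). The cap is always valid, so every input of high value is rejected with probability $1-o(1)$. For small $c$ and large $\Delta_0$, (13) and the assumed accuracy imply that a random input is accepted with probability $1-o(1)$. This contradicts Hypothesis 9 with $\eta=1/\Delta$. □
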